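\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{The Value of Rate-Limited State Information Against an Opponent Who Knows the State Sequence Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper who sees an i.i.d.\ state sequence in advance describes it at rate $R$ to one player of a repeated zero-sum game. Cuff asked for the max-min value as a function of $R$. We treat the case where the opponent also knows the whole state sequence, and we show that no algorithm approximates this value for all finite games, even with uniform states and rational payoffs. In fact, no algorithm produces upper bounds that converge to it. The tradeoff therefore has no general single-letter or finite-letter formula with computable cardinality bounds.

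The proof starts from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky, and Vidick. We build games in which an efficient protocol must use each piece of its message several times, and we show that the pattern of reuse forms a system of permutations that nearly passes a given test.
\end{abstract}

\section{Introduction}

The value of a finite zero-sum game is the solution of a linear program. This remains true when the payoffs depend on a random state and each player observes a fixed function of it. Cuff \cite{Cuff2009} asked what happens when the information is designed. The game is repeated with i.i.d.\ states, and a helper who knows all of them sends a private message to Player A, using $R$ bits per stage. Player B knows the protocol, and in one of the two cases posed he also knows the state sequence. The message must then correlate the actions with the states while keeping them unpredictable. Cuff gave a lower bound on the value, proposed layered codes as a possible improvement, and left the exact tradeoff open (see also \cite[Sec.~III-B]{Cuff2013}).

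Neighboring problems suggest that a formula should exist. If Player B has only one action, the answer is the distortion-rate function. If the helper chooses the states, it comes from Wyner's common information \cite{Cuff2013}. If the message is public and protected by a secret key, and the opponent learns the states causally, Schieler and Cuff give a single-letter region \cite{Schieler}. Games with limited randomness or secret correlation also have entropic solutions \cite{GV}, \cite{GT}.

In this work we show that when Player B knows the state sequence, the value is uncomputable. Approximating it, given the game and the rate, is equivalent to the halting problem. So Cuff's bound is not always tight, and no finite-letter refinement with computable alphabet sizes is either. The result concerns the class of all finite games, with no bound on their size. We make no claim about the case where Player B does not know the states in advance.

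Undecidability is known for network coding \cite{Li}, and uncomputability for channels with memory \cite{Elkouss}. Recent preprints prove uncomputability for Gaussian networks \cite{Gaussian} and for the quantum capacity \cite{Quantum}. The last of these starts from the same theorem on permutations \cite{BCLV}, \cite{BCV} that we use. Here there is only one memoryless source, one noiseless link, and one decoder. The decoder sees the whole past, and the payoff can test only one stage at a time. Our task is to make the single rate constraint impose a rigid structure across stages.

\section{Example - Collision Game}
\label{sec example}

We begin with a component that forces information into the message while rarely disclosing it. Let $\Y$ be a finite set and let $r \geq 4$. The state is a uniformly random function $\Theta : \Y \to [r]$. Player A makes a move $\hat A$, which is one of $2r-3$ blanks or a triple $(y,v,i) \in \Y \times [r] \times [2]$. A triple \emph{collides} if $v = \Theta(y)$.

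Let $\lambda_{y,v}$ be the uniform law on the blanks and the two triples $(y,v,1)$, $(y,v,2)$. If the helper supplies a pair with $v \neq \Theta(y)$, Player A can safely play $\lambda_{y,v}$. Her move discloses the pair with probability
\[ \delta = 2/(2r-1). \]
The state says nothing about $y$. Indeed, if $v$ is uniform and $\Theta$ is uniform subject to $\Theta(y) \neq v$, then $\Theta$ is uniform for every $y$.

Suppose that Player B knows $\Theta$ and believes that $y \sim \mu$, with $v$ uniform among the safe values. Call the resulting law of the move $\lambda_{\mu,\Theta}$. With logarithms to base two,
\begin{equation}
\label{eq mixture}
H(\lambda_{\mu,\Theta}) = \log(2r-1) + \delta \big( \log(r-1) + H(\mu) \big).
\end{equation}
The next lemma will imply that supplying exactly one pair is the cheapest way to avoid collisions.

\begin{lemma}
\label{lem rectangle}
Let $\Theta$ and $\hat A$ be independent, with arbitrary laws, and suppose that they never collide. Then
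\[ H(\Theta) + H(\hat A) \leq |\Y| \log r - \log \tfrac{r}{r-1} + \log(2r-1). \]
Equality requires $\hat A \sim \lambda_{y,v}$ for some $(y,v)$.
\end{lemma}

\begin{IEEEproof}
If $j$ pairs $(y,v)$ occur in the support of $\hat A$, the product of the two support sizes is at most $r^{|\Y|}(1-1/r)^j(2r-3+2j)$. This increases strictly from $j=0$ to $j=1$ and decreases strictly afterward.
\end{IEEEproof}

\section{No Formula for the Tradeoff}

A game consists of finite state and action sets and a rational payoff $\Pi(a,b,s)$. The states $S^n$ are i.i.d.\ uniform. Write $\hist_t = (S^{t-1},A^{t-1},B^{t-1})$ for the public history.

In a protocol of length $n$, the helper draws a message $M$, taking at most $2^{nR}$ values, from a law that depends on $S^n$. Player A draws $A_t$ from a law that depends on $(M,\hist_t)$, using fresh private coins. Player B knows the protocol and draws $B_t$ from a law that depends on $(S^n,\hist_t)$. The value is
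\[ V(R) = \sup_{n,\ \mathrm{protocols}} \ \min_{\text{Player B}} \ \frac1n \sum_{t=1}^n \E\, \Pi(A_t,B_t,S_t). \]

\begin{theorem}[Uncomputability of the rate-value tradeoff]
\label{thm main}
The set of triples consisting of a game, a rational $R>0$, and a rational $P$ such that $V(R) < P$ is not recursively enumerable. The same holds if Player A does not observe the actions of Player B.
\end{theorem}

By a \emph{finite-letter formula} we mean the maximum of a computable continuous function over a finite-dimensional simplex, subject to finitely many non-strict inequalities between such functions. The dimension and the functions must be computable from the game and $R$. This covers the usual expressions with mutual informations, Markov chains, and auxiliary variables of computably bounded cardinality.

\begin{corollary}
No finite-letter formula equals $V(R)$ for all games and rates, and no algorithm lists upper bounds that always converge to $V(R)$. Approximating $V(R)$ to a given precision is Turing equivalent to the halting problem.
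\end{corollary}

\begin{IEEEproof}
Convergent upper bounds would enumerate the true inequalities $V(R)<P$. So would a finite-letter formula, by compactness. The guarantee of a protocol with rational probabilities is computable, and such protocols approach $V(R)$. Hence a halting oracle can approximate $V(R)$. Conversely, by Proposition \ref{prop reduction} below, an oracle for $V$ enumerates the machines that do not halt, and so decides halting.
\end{IEEEproof}

The source of the hardness is the following. A \emph{subgroup test} consists of finitely many generators, a finite set $\mathcal W$ of words in the generators and their inverses, and a family of accepted subsets of $\mathcal W$. When the generators act as permutations of a finite nonempty set, a point \emph{passes} if the set of words in $\mathcal W$ that fix it is accepted.

\begin{theorem}[{\cite[Thms.~7.3, 7.4]{BCLV}, \cite[Thm.~2.31]{BCV}}]
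\label{thm tests}
From a Turing machine one can compute a subgroup test with these properties. If the machine halts, there is a finite action in which every point passes. Otherwise, the fraction of passing points is bounded away from one over all finite actions.
\end{theorem}

In \cite{BCLV} a test is a distribution over finitely many such conditions. We have taken the conjunction of those with positive probability.

We need a normal form. A \emph{rule system} has a finite set $\mathcal C$ of colors and a finite set of symbols called \emph{maps}, each with a \emph{delay} of one or two. A \emph{model} is a finite nonempty set with a coloring $\chi$ and a permutation $\pi_f$ for each map $f$. There are finitely many rules, of two kinds.
\begin{itemize}
\item A \emph{product rule} $h=fg$, where $f,g$ have delay one and $h$ has delay two, holds at $u$ if $\pi_h(u) = \pi_f(\pi_g(u))$.
\item A \emph{matching rule} $(f,g,C,C')$ has distinct maps $f,g$ of equal delay and sets $C,C' \subseteq \mathcal C$. It holds at $u$ if $\chi(u) \in C'$ implies both $\pi_f(u) = \pi_g(u)$ and $\chi(\pi_f(u)) \in C$.
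\end{itemize}

\begin{lemma}
\label{lem rules}
From a Turing machine one can compute a rule system with these properties. If the machine halts, some model satisfies all rules at all points. Otherwise, the fraction of points that violate some rule is bounded away from zero over all models.
\end{lemma}

\begin{IEEEproof}
Take the test of Theorem \ref{thm tests}. Enlarge $\mathcal W$, as a set of unreduced words, so that it is closed under prefixes and contains every letter and every word $ss^{-1}$. Acceptance ignores the new words. Give each $w \in \mathcal W$ a map of delay one. For each word $ws \in \mathcal W$ with last letter $s$, impose $\pi_w \pi_s = \pi_{ws}\pi_\emptyset$ by means of one map of delay two and two product rules.

A color consists of an accepted set $Z \subseteq \mathcal W$ containing all words $ss^{-1}$, together with numbers $c_w,c_w',c_w'' \in [3]$ for each $w$, where $c_w' \neq c_w''$ if $w \notin Z$. Use matching rules to require
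\[ w \in Z(u) \Rightarrow \pi_w(u) = \pi_\emptyset(u), \qquad c_w'(u) = c_w(\pi_w u), \qquad c_w''(u) = c_w(\pi_\emptyset u). \]
A rule that would have $f=g$ uses a new duplicate of $f$ in place of $g$.

A perfect action gives a perfect model. Let $\pi_w$ be the action of $w$, and let $c_w$ properly color its nontrivial cycles.

Conversely, suppose the rules fail on a fraction $\gamma$ of a model. For each letter put $\sigma_s = \pi_s \pi_\emptyset^{-1}$, and extend to words by composition. By induction, $\pi_w = \pi_\emptyset \sigma_w$ outside a fraction $O(\gamma)$. Where the rules hold, $\pi_w(u) = \pi_\emptyset(u)$ exactly when $w \in Z(u)$. Thus at all but a fraction $O(\gamma)$ of the points, $Z(u)$ is the set of words with $\sigma_w(u)=u$. In particular, $\sigma_{s^{-1}}$ and $\sigma_s^{-1}$ differ on a fraction $O(\gamma)$. The action defined by the generators $\sigma_s$ therefore passes at all but a fraction $O(\gamma)$ of the points.
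\end{IEEEproof}

\section{Turning Rules into a Game}
\label{sec game}

Fix a rule system. The plan is that a random vector created at one stage appears again at a later stage, and a map records where it came from. A hash of two vectors need be paid for only once if the two reappear together.

\emph{Variables and ties.} Each \emph{variable} $X$ has two or three \emph{appearances}, written $X^1,X^2,X^3$. A \emph{tie} joins a variable $X$ to a variable $X'$ that has two appearances. It has an opening pair $(X^i,X'^1)$, a closing pair $(X^j,X'^2)$, and color sets $C,C'$. Unless stated otherwise, $(i,j)=(1,2)$ and $C=C'=\mathcal C$.
\begin{itemize}
\item Each map has a \emph{clique} of at least three variables with two appearances, tied in all pairs. The clique is large enough that each use of the map in a rule has its own member.
\item For a matching rule $(f,g,C,C')$, tie the members for $f$ and $g$, with color sets $C,C'$.
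\item For a product rule $h=fg$, take a new variable with three appearances. Tie it to the members for $f,g,h$ with $(i,j) = (1,2),(2,3),(1,3)$, respectively.
\end{itemize}
No two variables are tied twice. Let $\tau$ be the number of ties, and order the variables arbitrarily.

\emph{Parameters.} Choose the following:
\begin{itemize}
\item lengths $k_X \geq 2$, with sum $K$;
\item a rational $\epsilon>0$ such that the weights $p_X = 1+\epsilon\,\mathrm{rank}(X)$ are at most $5/4$;
\item a rational $\rho \in (0,1/3]$, an integer $m \geq \tau+1$, and a power of two $q \geq m$;
\item for each tie, a function $\psi : \mathbb F_q^{k_X} \times \mathbb F_q^{k_{X'}} \to \mathbb F_q$;
\item integers $r \geq 4$ and $L \geq 1$.
\end{itemize}
Put
\[ p_0 = \frac{1}{4\tau}, \qquad \beta = 2\sum_X p_Xk_X + p_0\tau, \qquad a = \lceil \rho\beta\log q \rceil. \]

\emph{Scripts and tickets.} A \emph{record} consists of a color $\chi$ and, for each appearance, a vector $X^j$ and an \emph{offset} $e_X^j$ in $\mathbb F_q^{k_X}$. It determines two \emph{checks} for each tie:
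\[ z^1 = \begin{cases} \psi(X^i,X'^1), & \chi \in C, \\ \psi(0,X'^1), & \chi \notin C, \end{cases} \qquad z^2 = \begin{cases} \psi(X^j,X'^2), & \chi \in C', \\ 0, & \chi \notin C'. \end{cases} \]
The opening is \emph{active} if $\chi \in C$, and the closing is active if $\chi \in C'$.

A \emph{codeword} is an $m$-tuple of vectors obtained by evaluating a vector polynomial of degree at most $\tau$ at $m$ fixed distinct points of $\mathbb F_q$. Any $\tau+1$ entries of a uniform codeword are independent and uniform.

A \emph{script} is an $m$-tuple of records in which the offsets $e_X^j$ form a codeword for each $X$ and each $j>1$. A \emph{ticket} $T$ gives two $m$-tuples of vectors $T_X,T_X'$ for each variable. A script \emph{fits} $T$ if all the differences $T_X - e_X^1$ and $T_X' - X^{\mathrm{last}}$ are codewords.

\emph{Samples.} Call the appearances and checks \emph{items}, and let $\nu$ be their number. To sample a script, give each item an independent \emph{selector}, uniform on a finite set $\Xi$. The selector of $X^j$ picks each of the $2m$ vectors $X^j$ and $X^j+e_X^j$ in the script with probability $\rho p_X/m$. The selector of a check picks each of its $m$ values with probability $\rho p_0/m$. Otherwise a selector picks nothing. Selectors are interpreted in the same way for all appearances of a variable, and for both checks of a tie.

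The \emph{sample} is the list of selectors and picked values. Let $\Y$ be the set of such lists. The sample of a script $W$ has a law $\mu_W$, which is uniform on $|\Xi|^\nu$ points.

\emph{The game.} The state is $S=(J,T,\Theta)$, where $J \in \{0,1\}^a$, $T$ is a ticket, and $\Theta$ is as in Section \ref{sec example}. Player A chooses $(\hat J,F,\hat A)$, with $\hat J \in \{0,1\}^a$ and $F \in \{0,\dots,\nu\}$. She \emph{fouls} if $\hat J \neq J$ or $\hat A$ collides.

Let $\mathcal P_\nu$ consist of the laws $\mu_W$ with $W$ fitting $T$. For $j<\nu$, let $\mathcal P_j$ consist of all uniform laws on subsets of $\Y$ of size $|\Xi|^j$. Let $\mathcal K_S$ be the convex hull of the laws of $(F,\hat A)$ of the form
\[ F=j, \qquad \hat A \sim \lambda_{\mu,\Theta}, \qquad \mu \in \mathcal P_j. \]
These are rational polytopes. We can therefore compute a finite set of rational functions $b(T,\Theta,F,\hat A)$, including zero, such that a law lies in $\mathcal K_S$ exactly when every $b(T,\Theta,\cdot)$ has nonpositive mean. These functions are the actions of Player B, and they do not depend on $L$. The payoff is
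\[ \Pi = F - L \cdot \mathbf 1\{\text{foul}\} - L \cdot b(T,\Theta,F,\hat A). \]
Finally, put
\[ R_0 = a + \log\tfrac{r}{r-1} + \delta\log(r-1), \qquad c = \delta\log|\Xi|, \qquad P = \nu(1-3\delta), \]
and compute a rational $R$ with $0 < R-R_0-cP < 1/L$.

\begin{proposition}
\label{prop reduction}
Apply this construction to the rule system of Lemma \ref{lem rules}. If the machine halts, then $V(R) \geq P$ for every choice of parameters, using protocols that ignore the actions of Player B. If it does not halt, then $V(R)<P$ for some choice of parameters.
\end{proposition}

Theorem \ref{thm main} follows. The parameter choices can be listed, so an enumeration of the true inequalities $V(R)<P$ would enumerate the machines that do not halt. Section \ref{sec achieve} proves the first half of the proposition, and Sections \ref{sec budget}--\ref{sec permutations} prove the second.

\section{Reusing the Message}
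\label{sec achieve}

Player A has to be told $J$ in any case. The next lemma lets those bits do a second job, which is to correlate the message with a variable $Z$ that Player B may know. It is a form of bits-back coding \cite{Frey}, proved by random binning as in \cite{Yassaee}. Write $\tilde S = (T^n,\Theta^n)$ and $\tilde A = (F^n,\hat A^n)$.

\begin{lemma}
\label{lem bitsback}
Let $(M,Z,\tilde S)$ be finite random variables with $\tilde S$ uniform and $I(M;Z|\tilde S) \leq na$. Let $\tilde A$ be generated causally from $M$ and the past of $(\tilde S,\tilde A)$. Suppose that, with $\hat J=J$, this guarantees average payoff $P'$ against an opponent who knows $(Z,\tilde S)$. Then $V(R') \geq P'$ whenever
\[ nR' > na + I(M;\tilde S) + I(M;\tilde A|Z,\tilde S). \]
\end{lemma}

\begin{IEEEproof}
Group $\ell$ blocks into a superblock, and fix a small $\alpha>0$. Draw a codebook of $2^{\ell(I(M;Z,\tilde S,\tilde A)+\alpha)}$ i.i.d.\ sequences $M^\ell$. In an ideal experiment, choose an index uniformly and generate $(Z,\tilde S,\tilde A)^\ell$ memorylessly from its sequence. By the soft covering lemma \cite{Cuff2013}, the output is within $o(1)$ of i.i.d.\ in total variation as $\ell \to \infty$.

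Randomly hash $Z^\ell$ to strings $K_1$ and $K_2$ of lengths $\ell(H(Z|M,\tilde S)+\alpha)$ and $\ell(I(M;Z|\tilde S)-2\alpha)$. Omit both if $I(M;Z|\tilde S)=0$. Their total rate is below $H(Z|\tilde S)$, so they are nearly uniform and independent of $\tilde S^\ell$ \cite{Yassaee}. By the Slepian--Wolf theorem, $Z^\ell$ can be recovered with high probability from $(K_1,M^\ell,\tilde S^\ell)$. Fix a codebook and hashes with all three properties.

In the real protocol, let $K_1$ be uniform and known to everyone, and let $K_2$ consist of bits of $J$ from the \emph{next} superblock. The helper draws the index from its ideal conditional law given $(K_1,K_2,\tilde S^\ell)$. The real and ideal experiments are within $o(1)$ in total variation. So Player A earns $P'-o(1)$ if she knows the current values of $J$, and at the end of the superblock she recovers $K_2$. Some fixed value of $K_1$ retains both properties.

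The helper sends the other bits of $J$ directly, including all of them for the first superblock. He draws the indices independently given the states, so earlier superblocks do not help Player B. Over many superblocks, the number of bits per block approaches
\[ I(M;Z,\tilde S,\tilde A) + na - I(M;Z|\tilde S) + 3\alpha. \]
The chain rule gives the claim.
\end{IEEEproof}

Now take a model on a set $\Omega$ that satisfies all rules. Index the stages by pairs $(u,l) \in \Omega \times [n_0]$, in order of the level $l$. A map $f$ sends the stage $(u,l)$ to $(\pi_f u,\ l-\mathrm{delay}(f))$.

At each stage, create a \emph{token} for each variable. It consists of independent uniform $m$-tuples $X,e$ and uniform codewords $\kappa,\kappa'$, and it serves as $X^1$ at that stage. For a member of the clique of $f$, the appearance $X^2$ at stage $t$ is the token created at $f(t)$. For the variable of a rule $h=fg$, the appearances $X^2$ and $X^3$ are the tokens created at $f(t)$ and $h(t)$.

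The offset of a token is $e$ at its first appearance and $-\kappa$ afterward. Set $T_X = e+\kappa$ at its first appearance and $T_X' = X+\kappa'$ at its last. Ticket entries not assigned in this way are independent and uniform. All records at stage $(u,l)$ have color $\chi(u)$.

Each opening check whose arguments exist is also a token. At levels three and above, everything is defined and the script fits the ticket. The rules ensure that each active closing check equals the opening check at the stage where $X'^2$ was created, and we regard the two as the same token. An inactive closing check is a new token with value zero. Different items at a stage are different tokens, and each token is used at most three times.

Give each token one selector, used at all its appearances. Let $M$ consist of the selectors, the values they pick at the creation of each token, and independent uniform $v_1,\dots,v_n \in [r]$. Player A can compute the sample $Y_t$ at each stage of level at least three. The only case needing comment is a later pick of $X-\kappa$, which equals $(X+e)-T_X$ for a past ticket. At levels one and two, let $Y_t$ be a fixed constant.

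Draw $\Theta_t$ uniformly subject to $\Theta_t(Y_t) \neq v_t$, and let Player A play $\lambda_{Y_t,v_t}$. Let $Z$ consist of all the tuples $X,e,\kappa,\kappa'$.

Given the selectors, the picked values involve at most $\tau+1$ of the $m$ entries of each variable token. The codewords mask those entries, as in \cite{Ozarow}, and the other entries are uniform. So $T^n$ is uniform and independent of $M$. By Section \ref{sec example}, $\Theta^n$ is uniform and independent of $Z$, $T^n$, and the selectors. Therefore
\[ I(M;\tilde S) = n\log\tfrac{r}{r-1}, \qquad I(M;Z|\tilde S) \leq H(\text{picked values} \,|\, \text{selectors}) \leq n\rho\beta\log q. \]

Call a token \emph{exposed} once it has been part of a sample disclosed by a non-blank move. Player A sets $F_t$ to the number of unexposed tokens at stage $t$, and to zero at levels one and two. Given $(Z,\tilde S)$ and the past, the exposed selectors are known and the others are independent and uniform. So the conditional law of $Y_t$ lies in $\mathcal P_{F_t}$, and that of $(F_t,\hat A_t)$ lies in $\mathcal K_{S_t}$.

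There are no collisions, so the guaranteed payoff $P'$ is the mean of $F_t$. A token is exposed with probability at most $2\delta$, which gives $P' \geq \nu(1-2\delta)(1-2/n_0) \geq P$ for large $n_0$. By (\ref{eq mixture}),
\[ I(M;\tilde A|Z,\tilde S) = n\big(\delta\log(r-1)+cP'\big). \]
Lemma \ref{lem bitsback} now achieves $P'$ at any rate above $R_0+cP'$. With a constant sample and $F=0$ throughout, it achieves zero at any rate above $R_0$. Time-sharing gives $V(R) \geq P$.

\section{What Efficient Play Requires}
\label{sec budget}

For the rest of the proof, assume that $V(R) \geq P$ for every choice of parameters. We will construct models with an arbitrarily small fraction of violations. By Lemma \ref{lem rules}, the machine then halts.

The first step shows that Player B has a script in mind at each stage, and that Player A holds a sample of it.

\begin{lemma}
\label{lem scripts}
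Fix all parameters except $r$ and $L$, and let $\zeta>0$. For some $r$ and $L$ there are a protocol and a strategy of Player B with the following properties.
\begin{enumerate}
\item $H(M) \leq n(a+1)$ and $H(B^n) \leq n$.
\item There are samples $Y_t$ determined by $(M,\hist_t)$, and scripts $W_t$ determined by $(S^n,\hist_t)$, with $W_t$ fitting $T_t$.
\item The total variation distance between $\mu_{W_t}$ and the law of $Y_t$ given $(S^n,\hist_t)$ has mean at most $\zeta$, averaged over $t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix $r$, let $L \to \infty$, and take protocols that guarantee $P-1/L$. At each stage, Player B plays a one-stage best response with probability $L^{-1/2}$, and otherwise plays $b=0$. Then $H(B^n) = o(1)\,n$.

Choose $t$ uniformly, drop the subscript, and put $U = (t,M,\hist_t)$ and $U' = (t,S^n,\hist_t)$. The guarantee implies that $\E F \geq P-o(1)$ and that fouls have probability $o(1)$. It also implies that the law of $(F,\hat A)$ given $U'$ is at mean distance $o(1)$ from $\mathcal K_S$.

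We have $nR \geq I(M;S^n) + \sum_t I(M;A_t|S^n,\hist_t)$. Player A's coins are independent of $(M,S^n)$, so
\[ H(S^n|M) \leq H(B^n) + \sum_t H(S_t|M,\hist_t). \]
Also, $A_t$ is independent of $S^n$ given $(M,\hist_t)$. Together with Fano's inequality for $J$, these facts give
\begin{equation}
\label{eq rate}
R \geq a + |\Y|\log r - \big[ H(\Theta|U,F) + H(\hat A|U,F) \big] + H(\hat A|U',F) - o(1).
\end{equation}

Given $(U,F)$, the variables $\Theta$ and $\hat A$ are independent. By compactness, the bracket exceeds the bound of Lemma \ref{lem rectangle} by at most $o(1)$. By (\ref{eq mixture}) and the concavity of entropy,
\[ H(\hat A|U',F) \geq \log(2r-1) + \delta\log(r-1) + c\,\E F - o(1). \]
Substituting these two estimates into (\ref{eq rate}) gives $R \geq R_0+cP-o(1)$. So both are tight up to $o(1)$.

Use compactness again, with the equality case of Lemma \ref{lem rectangle} and strict concavity. In the mean over the event $F=\nu$, the law of $\hat A$ given $(U,F=\nu)$ is within $o(1)$ of some $\lambda_{Y,v}$. Likewise, its law given $(U',F=\nu)$ is within $o(1)$ of some $\lambda_{\mu_W,\Theta}$ with $W$ fitting $T$. Take nearest choices, and arbitrary ones where the conditional law is undefined. Then $Y$ is a function of $U$, and $W$ is a function of $U'$.

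The second law is a conditional average of the first. Comparing their non-blank parts shows that the law of $Y$ given $(U',F=\nu)$ is within $o(1)$ of $\mu_W$, in the same mean. Since $\Pr(F<\nu) \leq 3\nu\delta+o(1)$, the third property holds for large $r$ and then large $L$. For such values, $R \leq a+1$ as well.
\end{IEEEproof}

We choose each $\psi$ to be a two-source extractor, following \cite{Chor}. Specifically, for every $z \in \mathbb F_q$ we require:
\begin{enumerate}
\item[(P1)] For each $x$, at most a fraction $2/q$ of the $x'$ have $\psi(x,x')=z$.
\item[(P2)] In any product of two sets of size $q^2$, at most a fraction $2/q$ of the pairs have $\psi(x,x')=z$.
\end{enumerate}
For fixed lengths and large $q$, a random function works. The Chernoff bounds $e^{-q/3}$ and $e^{-q^3/3}$ beat the numbers of cases, which are at most $q^{K+1}$ and $q^{Kq^2+1}$. By convexity, (P2) bounds the mass of $\{\psi=z\}$ by $2/q$ under any product of two subprobability measures with atoms at most $q^{-2}$.

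From now on, \emph{entropy is measured in units of $\log q$} unless bits are specified. Number the $N=nm$ records of $W_1,\dots,W_n$ consecutively, and call the indices \emph{positions}. The codewords of a stage are its later offsets and its differences $T_X-e_X^1$ and $T_X'-X^{\mathrm{last}}$.

A quantity at a position of stage $t$ is \emph{adapted} if it is a function of $(S^n,\hist_t)$ and of auxiliary randomness independent of $M$ and the play. A set of positions is adapted if its indicators are.

An \emph{observer} is a device of the analysis. At each position $u$ it receives an adapted \emph{note}, which consists of the color and a subset of the names of the appearances. It then receives an adapted \emph{look} $O_u$. Its knowledge $G_u$ before the look consists of $\hist_t$, the codewords of stages $1,\dots,t$, the notes through $u$, and the earlier looks.

\begin{lemma}
\label{lem budget}
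Fix the lengths, $\epsilon$, and $\eta>0$. The other parameters can be chosen so that (P1) and (P2) hold, $1/\log q \leq \eta$, and every observer satisfies
\begin{equation}
\label{eq budget}
\sum_u \sum_x p_x\, I(x;O_u|G_u) \leq N(\beta+\eta).
\end{equation}
Here $x$ runs over the vectors $X^j$ and $X^j+e_X^j$ at position $u$, with weight $p_X$, and over its checks, with weight $p_0$. If the looks include all first offsets and all last appearances, then also
\begin{equation}
\label{eq supply}
\sum_u H(O_u|G_u) \geq N(2K-\eta).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $G(t)$ consist of $\hist_t$ and everything received before stage $t$. Let $O(t)$ consist of the codewords, notes, and looks of stage $t$. In bits,
\[ n(a+1) \geq \sum_t I(M;O(t)|G(t)) \geq \sum_t I(Y_t;O(t)|G(t)). \]
Replace $Y_t$ by a fresh sample of $W_t$. For small $\zeta$, this changes the last sum by at most $n$ bits, for all observers at once, because entropy on $\Y$ is uniformly continuous.

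Now condition on the fresh selectors. A given $x$ is the only value picked with probability at least $(1-3\nu\rho)\rho p_x/m$. Moreover, $I(x;O(t)|G(t)) \geq I(x;O_u|G_u)$. So the left side of (\ref{eq budget}) is at most
\[ \frac{N}{1-3\nu\rho} \Big( \beta + \frac{3}{\rho\log q} \Big). \]

For (\ref{eq supply}), let $Q$ consist of $J^n$, $\Theta^n$, Player A's coins, $M$, $B^n$, all codewords, and all notes. Given $Q$, the looks before $u$ determine the past tickets and hence $G_u$. All the looks together determine $T^n$. The first three parts of $Q$ are jointly independent of $T^n$, so
\[ \sum_u H(O_u|G_u) \geq H(T^n|Q) \geq 2KN - \frac{n(a+2)+O(N)}{\log q} - 4K(\tau+1)n. \]
Take $\rho$ small, then $m$ large, then $q$ large, and finally $\zeta$ small.
\end{IEEEproof}

\section{Hiding a Variable}
\label{sec hiding}

Fix a small $\gamma>0$. Choose lengths $k_X \geq 24$ with $\gamma k_X \geq 1+\sum_{X'<X}k_{X'}$. Then take $\epsilon \leq \gamma/K$ and $\eta \leq \epsilon$, and apply Lemma \ref{lem budget}. Constants in $O(\cdot)$ depend only on the rule system.

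We first show that first appearances are fresh. Write $e_u$ for the list of first offsets at position $u$.

\begin{lemma}
\label{lem fresh}
Let $G^*$ be an observer, with any notes, that looks at every record in full. Then for each variable and each tie,
\[ \sum_u H(X^1|G_u^*,e_u) \geq N(k_X-O(\eta)), \qquad \sum_u H(z^1|G_u^*,e_u) \geq N(1-O(\eta)). \]
\end{lemma}

\begin{IEEEproof}
Call the vectors $X^1$ and $X^1+e_X^1$ the new part of a record, and the later appearances its old part. Put
\[ \Delta_u = 2K - H(\text{new}\,|\,\text{old},G_u^*), \qquad \Delta = \sum_u \Delta_u, \qquad \Lambda = \sum_u H(\text{old}\,|\,G_u^*). \]
Given $G_u^*$, the two parts determine the record. So (\ref{eq supply}) gives $\Delta \leq \Lambda+\eta N$.

Each $X^1$ has entropy at least $k_X-\Delta_u$ given $G_u^*$, $e_u$, and all other appearances. By (P1), each opening check has entropy at least $1-\Delta_u-\eta$ given $(G_u^*,e_u)$.

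In (\ref{eq budget}), the new parts contribute at least $2N\sum_X p_Xk_X - \frac54\Delta$. The old parts contribute at least $2\Lambda$, since their offsets are known and each is counted twice. The opening checks contribute at least $p_0\tau N - \frac14(\Delta+\eta N)$. Hence $2\Lambda-\frac32\Delta \leq O(\eta)N$. It follows that $\Delta = O(\eta)N$.
\end{IEEEproof}

A \emph{hiding observer} has an adapted set of positions for each appearance that is not a last appearance. The appearance is \emph{hidden} on that set. All other appearances are \emph{seen}. The note tells which appearances are hidden. The look consists of $e_u$, the seen appearances, and all opening checks. The observer is \emph{admissible} if no active opening has both arguments hidden. An observer that hides only one variable is always admissible.

For hiding observers we now include $e_u$ in $G_u$. This can only lower the terms of (\ref{eq budget}), and it turns (\ref{eq supply}) into
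\begin{equation}
\label{eq supply2}
\sum_u H(O_u|G_u) \geq N(K-\eta).
\end{equation}
Define
\[ \Delta_X = \sum_{u,j} I(X^j;O_u|G_u) - Nk_X. \]
Let $I_0$ be the sum over $u$ of the total correlation of the seen appearances given $G_u$, that is, the sum of their entropies minus their joint entropy. Let $H_0$ be the sum of the conditional entropies of the closing checks, counted where both arguments are seen.

Every admissible observer satisfies
\begin{equation}
\label{eq account}
2\sum_X p_X\Delta_X + p_0H_0 \leq O(\eta)N, \qquad \sum_X \Delta_X \geq I_0-\eta N.
\end{equation}
The first inequality is (\ref{eq budget}), after the opening checks are removed using Lemma \ref{lem fresh}.

For the second, condition on $G_u$. Each opening check involves at most one hidden appearance. Write $z(x)$ for the opening checks that involve the hidden appearance $x$. Then
\[ H(O_u) \leq H(\text{seen}) + \sum_{x \text{ hidden}} H(z(x)|\text{seen}) \leq H(\text{seen}) + \sum_{x \text{ hidden}} I(x;O_u). \]
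Sum over $u$ and use (\ref{eq supply2}).

The \emph{surprise} of a seen appearance is $-\log_q$ of the probability of its value given $G_u$. It is \emph{surprising} if its surprise is at least $3$. The mean excess of the surprise over $k_X$ is $O(1/\log q)$. The next two lemmas say that whatever is hidden must cause surprise later, and that tied variables seldom cause it together.

\begin{lemma}
\label{lem return}
Suppose an observer hides only the variable $X$, and hides $X^1$ on $D$. Then the seen later appearances of $X$ have expected total surprise at least $k_X(\E|D|-O(\gamma)N)$. The expected number of surprising ones is at least $\E|D|-O(\gamma)N$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq account}), $\sum_{X'}(p_{X'}-p_X)\Delta_{X'} \leq O(\eta)N$. For $X'<X$ we have $\Delta_{X'} \leq 2Nk_{X'}$ and $|p_{X'}-p_X| = O(\epsilon)$. For $X'>X$ we have $p_{X'}-p_X \geq \epsilon$, and $\Delta_{X'} \geq -O(\eta)N$ by Lemma \ref{lem fresh}. Therefore
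\[ \sum_{X' \neq X} \Delta_{X'} \leq O\Big( \eta/\epsilon + \sum_{X'<X}k_{X'} \Big) N = O(\gamma)k_XN. \]
The entropy of a look is at most $\tau$ plus the entropies of its seen appearances. By (\ref{eq supply2}), the seen appearances of $X$ thus have total entropy at least $k_XN(1-O(\gamma))$. First appearances contribute at most $k_X(N-\E|D|)$, which proves the first claim. The second follows because $3 \leq 3\gamma k_X$.
\end{IEEEproof}

\begin{lemma}
\label{lem exclusion}
Let $X$ and $X'$ be tied. Suppose $G$ hides only $X$, $G'$ hides only $X'$, and no active opening of this tie has both arguments hidden. Consider the positions where the closing is active, its $X$ argument is seen and surprising for $G$, and its $X'$ argument is surprising for $G'$. Their expected number is $O(\gamma)N$.
\end{lemma}

\begin{IEEEproof}
Let $G''$ hide what either observer hides. It is admissible because $X$ and $X'$ share only one tie. All weights are $1+O(\epsilon)$, and each $\Delta$ in (\ref{eq account}) is at most $2KN$ in absolute value. So for $G''$,
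\[ I_0+H_0 = O(\eta+\epsilon K)N = O(\gamma)N. \]
We will use the standard bound, for laws $\mathsf P,\mathsf Q$ and an event $\mathcal E$,
\begin{equation}
\label{eq change}
\mathsf P(\mathcal E)\log_q \frac{1}{\mathsf Q(\mathcal E)} \leq D(\mathsf P\|\mathsf Q) + \log_q 2.
\end{equation}

Condition on a value of $G_u''$ for which the closing is active and its arguments $x,x'$ are seen. Call a value \emph{light} if its conditional probability is at most $q^{-2}$. Consider the event that $x$ and $x'$ are both light and the value of $\psi(x,x')$ has conditional probability at least $q^{-1/2}$. Under the product of the marginals it has probability at most $2q^{-1/2}$, by (P2). By (\ref{eq change}), its true probability is $O(I(x;x')+\eta)$.

By Markov's inequality, the check takes a value of smaller probability with chance at most $2H(z^2)$. Summing over $u$, both arguments are light for $G''$ at an expected $O(\gamma)N$ positions.

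It remains to compare the observers. Let $Q'$ be the whole sequence of notes of $G'$. Then $G_u''$ is a function of $(G_u,Q')$. Consider the event that $x$ is seen and surprising for $G$ but not light for $G''$. If $x$ were independent of $Q'$ given $G_u$, this would have probability at most $q^2q^{-3}$. By (\ref{eq change}), its probability is at most $I(x;Q'|G_u)+\eta$, where $x$ is replaced by a constant when hidden.

By the chain rule these bounds sum to at most $H(Q')+\eta N = O(\eta)N$. The same argument applies to $x'$.
\end{IEEEproof}

\section{Recovering the Permutations}
\label{sec permutations}

For random sets of positions, write $E \approx E'$ if their symmetric difference has expected size $O(\gamma)N$. Let $X$ belong to the clique of $f$, and let $E$ be adapted. Define $\Phi_X(E)$ as the set of positions where $X^2$ is surprising for the observer that hides only $X^1$, on $E$. This set is adapted too.

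Take three members $X,X',X''$ of the clique and an adapted partition $E_1,E_2,E_3$ of the positions. By Lemma \ref{lem exclusion}, the sets $\Phi_X(E_1)$, $\Phi_{X'}(E_2)$, $\Phi_{X''}(E_3)$ are nearly disjoint. By Lemma \ref{lem return}, they nearly cover all positions. The same holds for two members and two parts, so
\[ \Phi_X(E) \approx \Phi_{X''}(E^c)^c \approx \Phi_{X'}(E). \]
We may thus write $\Phi_f$ for any of these maps. Up to $\approx$, it preserves complements and disjoint unions. Splitting into atoms shows that it commutes with every fixed Boolean expression, again up to $\approx$. Also, $\E|\Phi_f(E)| = \E|E|+O(\gamma)N$.

\begin{lemma}
\label{lem permutation}
For each map $f$ there is a permutation $\pi_f$ of the positions, depending only on the play $\omega = \hist_{n+1}$, such that $\Phi_f(E) \approx \pi_f^{-1}(E)$ for every adapted $E$.
\end{lemma}

\begin{IEEEproof}
Fix a member $X$ of the clique, and write $\Phi = \Phi_X$ and $k=k_X$.

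\emph{Step 1: finding a function.} For a fixed set $D$, let $\phi(D)$ indicate whether $u \in \Phi(D)$. This defines a Boolean function $\phi$ for each $(u,\omega)$. The same function applies to random sets that are independent of the play. Let $D,D',D''$ be independent uniform subsets of this kind. Averaged over $(u,\omega)$, each of the following fails with probability $O(\gamma)$:
\begin{gather*}
\phi(D \triangle D') = \phi(D) \oplus \phi(D'), \qquad \phi(D^c) = 1-\phi(D), \\
\phi\big( (D \cap D') \cup (D^c \cap D'') \big) = \phi(D)\phi(D') + (1-\phi(D))\phi(D'').
\end{gather*}
Every argument of $\phi$ here is a uniform subset.

A function that fails the first identity with probability $\alpha$ is within $O(\alpha)$ of the parity of some set $I$ of coordinates \cite{BLR}. The parity of $I=\emptyset$ always fails the second identity. If $|I| \geq 2$, then $D$ splits $I$ with probability at least $1/2$, and in that case the parity fails the third identity with probability $1/2$.

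So the distance from $\phi$ to the nearest single coordinate is at most a constant times its total failure probability. Call that coordinate $\pi(u)$. Then $\Phi(D) \approx \pi^{-1}(D)$.

\emph{Step 2: adapted sets.} Let $E$ be adapted, and let $D$ be a new uniform subset. Then
\[ \Phi(D \cap E) \approx \pi^{-1}(D) \cap \Phi(E). \]
Condition on $(\omega,E,D \cap E)$. This fixes the left side. A position $u \in \Phi(E)$ with $\pi(u) \notin E$ still belongs to the right side with probability $1/2$. So there are $O(\gamma)N$ such positions in expectation. The same argument for $E^c$ gives $\Phi(E) \approx \pi^{-1}(E)$.

\emph{Step 3: injectivity.} Fix a set $D$ and a position $i \in D$. Say that $i$ \emph{hits} $u$ if the surprise of $X^2$ at $u$ is at least $2k/3$ with hiding set $D$, but less than $3$ with hiding set $D \setminus \{i\}$. This requires $u>i$. The second observer then differs from the first only by knowing the value $x$ of $X^1$ at $i$.

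Follow the knowledge of the first observer, revealing $X^2$ before the rest of each look. Let $\Gamma \geq 1$ be the reciprocal of its posterior probability for the true value of $x$. Initially $\E\Gamma \leq q^k$. When knowledge $G$ is enlarged by an observation $z$, the quantity $\Gamma$ is multiplied by $\Pr(z|G)/\Pr(z|G,x)$. Given $(G,x)$, this factor has mean at most one. At a hit it is at most $q^{3-2k/3}$.

Put $\theta = \frac12 q^{k/3-3/2}$, and let $h_i$ count the hits of $i$ so far. If a step is a hit with conditional probability $p$, then by Cauchy--Schwarz it multiplies $\sqrt\Gamma\,\theta^{h_i}$ by a factor of mean at most $\sqrt{1-p}+p/2 \leq 1$. Hence the final count satisfies $\E\,\theta^{h_i} \leq q^{k/2}$. Since $k \geq 24$,
\begin{equation}
\label{eq hits}
\E(h_i-1)^+ \leq \E\,\theta^{h_i-2} \leq 4q^{3-k/6} \leq 4/q.
\end{equation}

Now let $D$ be uniform. The expected total surprise is at least $kN(\frac12-O(\gamma))$, while $\E|\Phi(D)| \leq N(\frac12+O(\gamma))$. So all but $O(\gamma)N$ members of $\Phi(D)$ have surprise at least $2k/3$, in expectation. Furthermore,
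\[ \Pr\big( \pi(u) \in D,\ u \in \Phi(D \setminus \{\pi(u)\}) \big) = \Pr\big( \pi(u) \notin D,\ u \in \Phi(D) \big), \]
and these probabilities sum to $O(\gamma)N$.

Thus $\pi(u)$ belongs to $D$ and hits $u$ at an expected $N(\frac12-O(\gamma))$ positions or more. By (\ref{eq hits}), this number is at most $\frac12\E|\mathrm{image}(\pi)|+4N/q$. So $\pi$ becomes a permutation after an expected $O(\gamma)N$ changes.
\end{IEEEproof}

These permutations and the colors of the records form a random model on the $N$ positions. We check its rules, using a uniform subset $D$ independent of the play.

\emph{Matching rules.} For the rule $(f,g,C,C')$, let $E_0$ be the set of positions with color outside $C$. Hide the member for $f$ on $D \cup E_0$, and the member for $g$ on $D^c \cup E_0$. Both are hidden only where the opening is inactive. Lemmas \ref{lem exclusion} and \ref{lem permutation} give
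\[ \{\chi \in C'\} \cap \pi_f^{-1}(D \cup E_0) \cap \pi_g^{-1}(D^c \cup E_0) \approx \emptyset. \]
Given the play, a position that violates the rule lies in this set with probability at least $1/4$. So there are $O(\gamma)N$ violations in expectation.

\emph{Product rules.} Let $X$ be the variable of the rule $h=fg$. Consider the observer that hides $X^1$ on $D$ and $X^2$ on $E = \Phi_f(D)$. The seen second appearances lie in $E^c$. Apply Lemma \ref{lem exclusion} with the member for $f$ hidden on $D^c$. It shows that the surprising second appearances nearly avoid $\Phi_f(D^c) \approx E^c$, so their expected number is $O(\gamma)N$. By Lemma \ref{lem return}, the set $\Psi$ of positions where $X^3$ is surprising has
\[ \E|\Psi| \geq N/2-O(\gamma)N. \]

Apply Lemma \ref{lem exclusion} twice more, with the member for $g$ hidden on $E^c$, and with the member for $h$ hidden on $D^c$. Then $\Psi$ nearly avoids $\Phi_g(E^c)$ and $\Phi_h(D^c)$. Apart from an expected $O(\gamma)N$ positions,
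\[ \Psi \subseteq \pi_g^{-1}\pi_f^{-1}(D) \cap \pi_h^{-1}(D). \]
Given the play, the right side has expected size $N/2$ minus one quarter of the number of violations of $h=fg$. So this rule also has $O(\gamma)N$ violations in expectation.

Some outcome of the play therefore gives a model in which a fraction $O(\gamma)$ of the points violate a rule. Since $\gamma$ was arbitrary, the machine halts. This completes the proof of Proposition \ref{prop reduction} and Theorem \ref{thm main}.

\section{Summary}

Against an opponent who knows the state sequence, the rate-value tradeoff of a finite game cannot in general be computed, or even approached from above by an algorithm. The source, the link, and the payoff are all memoryless. The difficulty comes from reuse. A part of the message that was not disclosed at one stage can serve again at another, and a suitable payoff makes the efficient patterns of reuse into solutions of a subgroup test.

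Exact formulas in this case must therefore be confined to special classes of games. Our games are very large, and we do not know whether the value is uncomputable for some fixed alphabet sizes.

\end{document}
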